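\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Certified Super-Resolution of Multipath Components with Random Phases and Unbounded Model Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether a super-resolved multipath component can be certified as real from a single channel measurement when nothing is known about the number of paths. For arbitrary complex gains this is impossible. We show that it is possible if the paths have independent, uniformly distributed phases. The setting is delay estimation from equispaced subcarriers in unknown stationary Gaussian noise whose correlation length does not exceed the record. The guarantees hold for one delay gate fixed in advance, with no condition on the number, spacing or magnitudes of the paths.

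First, the imaginary part of a matrix pencil root, times an explicit factor, is shown to be a valid error bar whenever it is below one eighth of the Rayleigh resolution. Second, a pruning condition is constructed such that, with a prescribed probability, every reported interval contains a true path and the power of unreported paths obeys a computable bound. Third, the shortest certifiable interval is determined up to constants. Consider a fixed number $K$ of paths with comparable spacings $\delta$ and comparable signal-to-noise ratios $S$, and let $m=\lfloor 3K/2\rfloor$. Once $S\delta^{2m}$ is large, the condition certifies intervals of length $O(S^{-1/2}\delta^{1-m})$. In white noise no valid procedure improves this order, even if it knows that there are at most $K+1$ paths.
\end{abstract}

\begin{IEEEkeywords}
Super-resolution channel estimation, model order selection, estimation artifacts, confidence intervals.
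\end{IEEEkeywords}

\section{Introduction}
The output of a multipath estimator is a list of delays and gains, which is then interpreted geometrically. An entry that corresponds to no propagation path becomes a reflector that does not exist. Such artifacts are hardest to recognize when the entries are closer than the bandwidth resolution.

Shutin and Schneckenburger \cite{SS} studied this problem for incremental automatic relevance determination (IARD). They read its pruning condition as a hypothesis test and calibrated the threshold with an extreme value law, treating the components as independent. For correlated components they found that the statistic has a bias that depends on the unknown weights of the other paths. The size of the test in the super-resolution regime was thus left open. Related tests are calibrated asymptotically for fixed frequencies \cite{NK}, or under the hypothesis of noise alone \cite{ADM}.

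There is a basic obstacle. With $N$ samples, the responses of any $N$ distinct delays span $\mathbb{C}^N$. Every signal is therefore also the signal of $N$ paths located in an arbitrary short interval, and no rule that is valid for all gains can localize anything. For complex gains, super-resolution theory accordingly assumes sparsity or separation \cite{Donoho,CFG}. Resolving $K$ sources at spacing $\delta$ with the least favorable phases requires a signal-to-noise ratio (SNR) of order $\delta^{-(4K-2)}$ under bounded noise \cite{BGY,LZ}. Other phases are more favorable \cite{HLW}. The closest work to ours is that of Wen, Lu, Jiang and Chui \cite{WLJC}, who determine the Bayes localization risk under independent uniform phases. Their SNR requirement is $\delta^{-(3K-1)}$ for odd $K$ and $\delta^{-(3K-2)}$ for even $K$. They assume a single cluster whose size is known or has a known bound. A measured channel may, however, contain any number of weak or nearly coincident paths, and these results do not say whether a particular estimate can be trusted.

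Our goal is to remove the assumption on the model order. We replace the hypothesis that a fitted weight is zero by the hypothesis that an interval contains no path. Of the Gaussian prior behind IARD we keep only the independent uniform phases. For the model of Section~\ref{sec:model} and a fixed delay gate we show that (i) matrix pencil roots carry explicit error bars that are valid for any number of paths (Theorem~\ref{thm:pencil}), (ii) one pruning condition controls both false and missed paths in the same generality (Theorem~\ref{thm:test}), and (iii) for a cluster of $K$ paths with comparable powers and spacings, this condition attains the smallest possible interval length up to constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Certifying such a cluster to a small fraction of its spacing takes an SNR of order $\delta^{-2\lfloor 3K/2\rfloor}$. Compared with \cite{WLJC}, this costs nothing in the exponent for odd $K$, and a factor $\delta^{-2}$ for even $K$.

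Several ingredients come from earlier work. The matrix pencil is classical \cite{HS}, and the imaginary part of a monopulse ratio, which is our case $K=1$, has long served to flag unresolved targets \cite{Sherman}. The count $3K/2$ and the real-valued processing go back to forward--backward smoothing and unitary ESPRIT \cite{PK,HN}. Our first proof uses the convexity of the Ronkin function \cite{PR} and is related in spirit to Obrechkoff's bound on zeros in a sector \cite{EF}. The second adapts Kane's principle that a random polynomial is rarely much smaller than its derivatives \cite{Kane}. Matching moments is the usual route to lower bounds \cite{BGY,WLJC}.

We use the following notation. Vectors and matrices are boldface, and $\jj$ is the imaginary unit. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the number of samples or on the total number of paths.

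\section{Signal model}\label{sec:model}
\subsection{Multipath channel model}
After removal of the pilot symbols, one measurement on $N$ equispaced subcarriers is
\begin{equation}\label{eq:model}
y_n=\sum_{l=1}^{L}w_l\,\e^{\jj2\pi n\tau_l/N}+\xi_n,\qquad n=0,\dots,N-1 .
\end{equation}
The delays $\tau_l\in(-N/2,N/2]$ are measured in units of the Rayleigh resolution. The order $L$, the delays and the magnitudes $|w_l|>0$ are arbitrary and unknown. We assume throughout:
\begin{itemize}
\item[(B1)] The phases $\varphi_l=\arg w_l$ are independent and uniform.
\item[(B2)] The noise is a zero-mean stationary circular Gaussian sequence, independent of the phases, whose autocorrelation vanishes at lags larger than $N$.
\end{itemize}
Random magnitudes that are independent of the phases, as in Rayleigh fading, are covered by conditioning. The noise spectrum is unknown and may include diffuse scattering. We write $\sigma^2$ for its maximum, which for white noise is the variance.

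\subsection{Delay gate}
We examine the neighborhood of one delay chosen before seeing the data. After demodulation this delay is $0$. Fix an integer $m\ge1$, assume $N\ge m+2$, and put
\[
M=\Big\lfloor\frac{N-1}{m+1}\Big\rfloor,\qquad \chi=\frac{\pi M}{N}\in\Big[\frac{\pi}{2(m+1)},\frac{\pi}{2}\Big].
\]
With $\zeta=\e^{\jj2\pi\tau/N}$ define
\[
u(\tau)=M\tan\frac{\pi\tau}{N},\qquad b(\tau)=\frac{1+\zeta}{2M}\sum_{n=0}^{M-1}\zeta^n,\qquad h=b^{m+1}.
\]
Since $bu=\jj(1-\zeta^M)/2$, each $hu^k$ with $0\le k\le m$ is a polynomial in $\zeta$ of degree at most $N-1$. Applying its coefficients to $(y_n)$ gives the \emph{moments}
\begin{equation}\label{eq:moments}
x_k=\sum_l g_lu_l^k+\text{noise},\qquad g_l=h(\tau_l)w_l,\quad u_l=u(\tau_l).
\end{equation}
Paths with $h(\tau_l)=0$ drop out. The $u_l$ are real and the $g_l$ have independent uniform phases. We will use
\begin{equation}\label{eq:gate}
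u'(\tau)\ge\chi,\qquad |hu^k|\le|b|\le\min(1,1/|u|).
\end{equation}
To a point $z\in\mathbb{C}$ we assign the delay $\widehat\tau(z)=u^{-1}(\Re z)$.

\subsection{Noise as a set of paths}
\begin{prop}\label{prop:noise}
For any offset $\tau_0$, the vector $(\xi_0,\dots,\xi_{N-1})$ has the law of a sum of $2N$ paths with delays $\tau_0+i/2$, $0\le i<2N$, and independent circular Gaussian gains.
\end{prop}
\begin{proof}
The spectral density $f$ is a nonnegative trigonometric polynomial of degree at most $N$. Put $\theta_i=2\pi(\tau_0+i/2)/N$ and give the $i$th gain the variance $f(\theta_i)/(2N)$. For $|k|<N$ the function $f(\theta)\e^{\jj k\theta}$ has degree below $2N$. Its average over the $\theta_i$ is therefore its mean over the circle, which is the autocorrelation at lag $k$.
\end{proof}
The offsets $0$ and $1/4$ give two \emph{noise-free representations} of the law of the data. In each we condition on the magnitudes of the added paths, so that (B1) holds for all paths. An interval that is open with radius at most $1/8$, or closed with radius below $1/8$, meets at most one of the two grids. If it contains no true path, it thus contains no path at all in one of the representations. Bounds on false intervals for noise-free channels hence extend to (B2) with a factor of two.

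\section{Analysis of the pencil roots}
Choose any $K\ge1$. It is a design parameter and need not be related to $L$. Take $m=2K-1$ and
\[
P(z)=\det\big[x_{i+k+1}-z\,x_{i+k}\big]_{i,k=0}^{K-1}.
\]
Let $z_k$ be the roots of $P$. If $P\equiv0$, nothing is reported.

\begin{theorem}\label{thm:pencil}
Assume (B1) and (B2), let $0<\epsilon<1$, and put $\Delta_k=NK|\Im z_k|/(\epsilon M)$. With probability at least $1-\epsilon$, every root with $\Delta_k<1/8$ has a true delay within distance $\Delta_k$ of $\widehat\tau(z_k)$. In the absence of noise, for every $\gamma>0$,
\begin{equation}\label{eq:count}
\E\,\#\Big\{k:\ |\Im z_k|<\gamma\min_l|\Re z_k-u_l|\Big\}\le\frac{\pi}{2}K\gamma .
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:count} with $\gamma=\epsilon/(\pi K)$, applied to both noise-free representations, because $u'\ge\chi$ and $\chi\Delta_k=|\Im z_k|/\gamma$. We prove \eqref{eq:count}. By the Cauchy--Binet formula,
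\[
P(z)=\sum_{|I|=K}V_I^2\prod_{l\in I}g_l(u_l-z),
\]
where $V_I$ is the Vandermonde determinant of $(u_l)_{l\in I}$. If the $u_l$ take fewer than $\max(K,2)$ values, the count is zero. Otherwise $P$ has $K$ roots almost surely.

Let $\mathcal{G}$ be a gap, that is, a component of $(\mathbb{R}\cup\{\infty\})\setminus\{u_l\}$, with endpoints $u_-$ and $u_+$. The map
\[
z\mapsto t+\jj\theta=\log\Big(\pm\frac{z-u_-}{z-u_+}\Big),
\]
with the sign that makes it real on $\mathcal{G}$, takes $\Omega=(\mathbb{C}\setminus\mathbb{R})\cup\mathcal{G}$ conformally onto the strip $|\theta|<\pi$. Conjugation becomes $\theta\mapsto-\theta$. Write $\theta_k$ for the coordinate of $z_k$, with $|\theta_k|=\pi$ if $z_k\notin\Omega$.

\emph{Step 1: harmonic minorants.} The Ronkin function
\[
F(\vect a)=\E\log\Big|\sum_{|I|=K}V_I^2\prod_{l\in I}g_l\e^{a_l}\Big|
\]
is finite and convex in the real vector $\vect a$, as it is for any nonzero polynomial averaged over uniform phases \cite{PR}. The phases absorb the arguments of $u_l-z$, so by homogeneity
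\[
\Phi(z):=\E\log|P(z)|-K\log|z-u_+|=F\Big(\Big(\log\Big|\frac{z-u_l}{z-u_+}\Big|\Big)_l\Big).
\]
Each argument of $F$ is harmonic on $\Omega$ and even in $\theta$. Hence $\Phi$ is continuous and even. A supporting hyperplane of $F$ gives, for every $z_0\in\Omega$, an even harmonic function $\Phi_0\le\Phi$ with $\Phi_0(z_0)=\Phi(z_0)$.

\emph{Step 2: the Green potential of the roots.} Let $\Gamma$ be the Green function of the strip, and put
\[
U(z)=\E\sum_{z_k\in\Omega}\Gamma(z,z_k),\qquad W(\theta)=\int_{\mathbb{R}}U(t+\jj\theta)\,dt .
\]
Integrating $\Gamma(\cdot,z_k)$ over $t$ gives the one-dimensional Green function $(\pi+\min(\theta,\theta_k))(\pi-\max(\theta,\theta_k))$, so $U$ is integrable. Let $\nu$ be the mean counting measure of the roots. By Fubini's theorem, the distributional Laplacians of $\Phi$ and $U$ on $\Omega$ are $2\pi\nu$ and $-2\pi\nu$. Thus $U=Q-\Phi$ almost everywhere for a harmonic $Q$. Both sides are superharmonic, so equality holds everywhere. As $\Phi$ is even, so are $\nu$, $U$ and $Q$. Averaging over $\pm\theta_k$ yields
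\begin{equation}\label{eq:W}
W(\theta)=\pi\,\E\sum_k\big(\pi-\max(\theta,|\theta_k|)\big),\qquad 0\le\theta<\pi .
\end{equation}

\emph{Step 3: monotonicity.} If $f\ge0$ is harmonic and even on the strip, then $f(t+\jj\theta)/\cos(\theta/2)$ is nondecreasing in $\theta\in[0,\pi)$. Indeed, $\e^{(t+\jj\theta)/2}$ ranges over the right half-plane. With $r=\e^{t/2}$, the symmetrized Herglotz representation writes $f$ as a positive mixture of $r\cos(\theta/2)$ and the kernels
\[
\frac{r(r^2+s^2)\cos(\theta/2)}{(r^2+s^2)^2-4r^2s^2\sin^2(\theta/2)},\qquad s\in\mathbb{R},
\]
each of which has this property. Apply it to $f=Q-\Phi_0$, which satisfies $f\ge U\ge0$ and $f(z_0)=U(z_0)$. Since $z_0$ is arbitrary, $U/\cos(\theta/2)$ is nondecreasing in $\theta$, and so is $W/\cos(\theta/2)$. The right derivative at $\alpha\in(0,\pi)$ therefore satisfies $-W'(\alpha)\le\frac12\tan(\alpha/2)W(\alpha)$. By \eqref{eq:W},
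\begin{equation}\label{eq:gap}
\E\,\#\{k:|\theta_k|\le\alpha\}\le\frac12\tan\frac{\alpha}{2}\ \E\sum_k(\pi-|\theta_k|).
\end{equation}

\emph{Step 4: summation over gaps.} The number $\pi-|\theta_k|$ is the angle under which $\mathcal{G}$ is seen from $z_k$. These angles sum to at most $\pi$ over all gaps. A root counted in \eqref{eq:count} satisfies $|\theta_k|\le2\arctan\gamma$ for the gap that contains $\Re z_k$. Summing \eqref{eq:gap} over the gaps with $\alpha=2\arctan\gamma$ gives \eqref{eq:count}.
\end{proof}

The constant $\pi/2$ cannot be lowered below $2/\pi$. For $K=1$ and two paths at $u=\pm1$ with $|g_1|=|g_2|$, the root is $\jj$ times a standard Cauchy variable, and the left side of \eqref{eq:count} equals $(2/\pi)\arctan\gamma$.

\section{Analysis of a two-sided pruning condition}
The pencil says nothing about missed paths, and for $K\ge3$ it uses more moments than necessary. From now on $m=\lfloor3K/2\rfloor$. For a polynomial $f(u)=\sum_{k\le m}f_ku^k$ write $\langle f\rangle=\sum_kf_kx_k$. Let $\vect v(u)=[1,u,\dots,u^K]^T$, and let $\vect e(u)$ consist of the first $K+1$ terms of the sequence
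\begin{equation}\label{eq:seq}
1,\ \jj,\ u,\ \jj u,\ u^2,\ \jj u^2,\ \dots
\end{equation}
Define a real square matrix and a complex polynomial of degree at most $m$ by
\[
\vect H=\Re\langle\vect e\,\vect v^T\rangle,\qquad G(u)=\vect v(u)^T\vect H^{-1}\vect e(u).
\]
The candidates are the roots of $G$, which is not identically zero since $\Re\langle G\rangle=K+1$. Fix a radius $0<\Delta\le1/8$ and a threshold $\kappa$. A root $z$ is retained if
\begin{equation}\label{eq:prune}
\rho(z):=\Big|\Big\langle\frac{G(u)}{u-z}\Big\rangle\Big|>\frac{10\kappa}{\chi\Delta}.
\end{equation}
In that case the open interval with center $\widehat\tau(z)$ and radius $\Delta$ is reported. If $\vect H$ is singular, we set $G=0$ and report nothing.

\begin{theorem}\label{thm:test}
There is an absolute constant $C_0>1$ with the following property. Assume (B1) and (B2), let $0<\epsilon<1$, and set $\kappa=C_0K^2/\epsilon^2$. Then with probability at least $1-\epsilon$ both of the following hold:
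\begin{itemize}
\item[(a)] every reported interval contains a true delay;
\item[(b)] $\sum_{l}|w_l|^2\,|h(\tau_l)G(u_l)|^2\le\kappa^2$.
\end{itemize}
\end{theorem}

The function $hG$ is computed from the data. Part (b) thus bounds the total path power in any region where $|hG|$ is large. The proof rests on the following estimate.

\begin{prop}\label{prop:key}
Consider a noise-free channel satisfying (B1), and put $c_l=g_lG(u_l)$. Let $\omega_{li}$ be nonrandom real numbers with $\sum_i|\omega_{li}|\le1$ for every $l$. Then, for $T>0$ and an absolute constant $C$,
\[
\PP\Big(\sum_i\Big|\sum_l\omega_{li}c_l\Big|^2>T^2\Big)\le\frac{CK}{\sqrt T}.
\]
\end{prop}

\begin{proof}
We may assume $T\ge1$. Let $R=\det\vect H$ and $n=K+1$. Path $l$ contributes the rank-one matrix $\Re(g_l\vect e(u_l))\vect v(u_l)^T$ to $\vect H$. Hence $R$ is affine in the pair $(\Re g_l,\Im g_l)$. Where $R\ne0$, a variation of $g_l$ gives $dR/R=\Re(G(u_l)\,dg_l)$. Therefore
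\begin{equation}\label{eq:deriv}
\partial_{\varphi_l}R=-R\,\Im c_l,\qquad \partial^2_{\varphi_l}R=-R\,\Re c_l .
\end{equation}
Where $R=0$, all $c_l$ vanish by convention.

\emph{Step 1: one variable.} Let $f$ be a real trigonometric polynomial of degree at most $n$, and let $\psi$ be uniform. We recall the classical bound
\begin{equation}\label{eq:boole}
\PP\big(|f'(\psi)|>T|f(\psi)|\big)\le4n/T .
\end{equation}
If $f\not\equiv0$, factoring it in $\zeta=\e^{\jj\psi}$ gives $f'/f=\frac{\jj}{2}\sum_k(\zeta+r_k)/(\zeta-r_k)$ with at most $2n$ terms. Split the sum according to whether $|r_k|\ge1$. Up to sign, each part $F_0$ is analytic in the unit disc as a function of $\zeta$ or of $\bar\zeta$. It has nonnegative real part, and its value at the origin is its number of terms $n_0$. The bounded harmonic function $\Re\,[F_0/(F_0+T)]$ is nonnegative and is at least $1/2$ where $|F_0|\ge T$. Its mean on the circle is $n_0/(n_0+T)$. Thus $\PP(|F_0|\ge T)\le2n_0/T$, and \eqref{eq:boole} follows.

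\emph{Step 2: sums over a set.} Fix a vector $\vect s$ with entries in $\{0,\pm1\}$. The function $\psi\mapsto R(\vect\varphi+\psi\vect s)$ has degree at most $n$, and $\vect\varphi+\psi\vect s$ has the law of $\vect\varphi$. Applying \eqref{eq:boole} to this function and to its derivative shows that, except with probability $8n/T$,
\begin{equation}\label{eq:dir}
|\partial_{\vect s}R|\le T|R|\quad\text{and}\quad|\partial_{\vect s}^2R|\le T^2|R| .
\end{equation}
Let $c_I=\sum_{l\in I}c_l$ for a fixed set $I$. The choice $\vect s=\vect 1_I$ and \eqref{eq:deriv} give $\PP(|\Im c_I|>T)\le8n/T$.

Next let $\vect s$ have independent random signs on $I$ and zeros elsewhere. For fixed $\vect\varphi$ with $R\neq0$, the ratio $X=\partial^2_{\vect s}R/R$ is quadratic in the signs, with mean $-\Re c_I$. Bonami's inequality states that $\E X^4\le81(\E X^2)^2$ \cite[Ch.~9]{OD}. By the Paley--Zygmund inequality, $|X|\ge|\Re c_I|/2$ with probability at least $1/144$ over the signs. With \eqref{eq:dir} this gives $\PP(|\Re c_I|>2T^2)\le1152\,n/T$. Altogether, for every $T>0$,
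\begin{equation}\label{eq:set}
\PP(|c_I|>T)\le CK/\sqrt T .
\end{equation}

\emph{Step 3: bounded weights.} A vector with entries $\omega_l\in[-1,1]$ has a binary expansion $\sum_{k\ge1}2^{-k}(\vect 1_{I_k}-\vect 1_{I_k'})$. Apply \eqref{eq:set} to $I_k$ and $I'_k$ at level $2^{k/2}T/5$ and sum over $k$. This gives $\PP(|\sum_l\omega_lc_l|>T)\le CK/\sqrt T$.

Finally take $\omega_l=\sum_is_i\omega_{li}$ with new independent signs $s_i$. Then $\sum_l\omega_lc_l=\sum_is_iB_i$, where $B_i=\sum_l\omega_{li}c_l$. By the Paley--Zygmund inequality, its modulus is at least $\frac12(\sum_i|B_i|^2)^{1/2}$ with probability at least $3/16$ over the signs. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Choose $C_0$ so that the bound of Proposition~\ref{prop:key} is at most $\epsilon/3$ for $T=\kappa$. Part (b) is the case $\omega_{li}=1_{\{l=i\}}$ in either noise-free representation.

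For (a), fix a representation and put $D=\chi\Delta$. Partition $\mathbb{R}$ into cells of length $D/2$ with centers $a_i=iD/2$. If $u_l$ lies in cell $i$, let $t_l=2(u_l-a_i)/D$, so that $|t_l|\le1/2$. Define
\[
B_{ik}=\frac12\sum_{l:\ u_l\in\text{cell }i}t_l^{\,k}c_l,\qquad k\ge0 .
\]
Proposition~\ref{prop:key} gives $\sum_{i,k}|B_{ik}|^2\le\kappa^2$ except with probability $\epsilon/3$.

On this event, let $z$ be a root whose interval contains no path of the representation. Then $|z-u_l|\ge D$ for all $l$. For every occupied cell, $r_i=D/(2(z-a_i))$ satisfies $|r_i|\le2/3$. Counting the occupied cells on both sides of $\Re z$, we get
\[
\sum_{i,k}|r_i|^{2k+2}\le\frac95\cdot2\Big(\frac49+\frac49+\sum_{n\ge2}n^{-2}\Big)<6 .
\]
The geometric series for $1/(z-u_l)$ and the Cauchy--Schwarz inequality now give
\[
\rho(z)=\Big|\sum_l\frac{c_l}{z-u_l}\Big|=\frac4D\Big|\sum_{i,k}r_i^{k+1}B_{ik}\Big|<\frac{10\kappa}{D}.
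\]
So $z$ is pruned. The two representations and part (b) together have failure probability at most $\epsilon$.
\end{proof}

Three consequences are worth recording.
\begin{enumerate}
\item The size of the test is at most $\epsilon$ whatever the weights of the other paths. The largest number of pairwise disjoint reported intervals is a lower confidence bound for $L$. A delay $\tau'$ estimated by IARD, or by any other method, has a true path within $|\tau'-\widehat\tau(z)|+\Delta$ for each retained $z$.
\item Several values of $K$ and $\Delta$ may be tried on the same data by dividing $\epsilon$ among them.
\item If $\sigma^2>0$ is known, the gates at all $N$ integer delays can be scanned with a logarithmic threshold as in \cite{SS}. Use a gate only if $M|x_0|^2/\sigma^2>4\log(2N/\epsilon)$. Let $J$ be the number of gates with $V:=\E|x_0|^2>2\sigma^2/M$. A multinomial expansion gives $\E|x_0|^{2k}\le k!V^k$, hence $\E\exp(|x_0|^2/(2V))\le2$. Each of the other gates is therefore used with probability at most $\epsilon/N$. The probability of a false interval anywhere is at most $(J+1)\epsilon$.
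\end{enumerate}

\section{Super-resolution properties of the test}
\subsection{Achievable resolution}
Validity required no model order. We now show that the test succeeds when the channel does contain a resolvable cluster. Let $\sigma>0$ and $0<\delta\le1/(8K)$. All paths beyond the first $K$ are counted as background, with level
\[
\sigma_b^2=\sigma^2+N\sum_{l>K}\frac{|w_l|^2}{1+\tau_l^2}.
\]
The first $K$ paths form a \emph{$(K,\delta,S)$-cluster} if, for $k,l\le K$ and $k\ne l$,
\[
|\tau_l|\le\tfrac12,\qquad\delta\le|\tau_k-\tau_l|\le2K\delta,\qquad S\le N|w_l|^2/\sigma_b^2\le4S .
\]
We write $\eta=S^{-1/2}\delta^{-m}$ and $A=\sigma_b\sqrt{S/N}$. Let $\mathcal{E}_k$ be the real span of the first $k$ terms of \eqref{eq:seq}.

\begin{prop}\label{prop:generic}
Let $t_1,\dots,t_k$ be distinct real numbers, and let $g_1,\dots,g_k\ne0$ have independent uniform phases. Almost surely, $q=0$ is the only $q\in\mathcal{E}_k$ with $\Re(g_lq(t_l))=0$ for all $l$.
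\end{prop}
\begin{proof}
The determinant of this linear system is a trigonometric polynomial in the phases, so one nonsingular example suffices. Take $\lceil k/2\rceil$ gains real and the others imaginary. Then $\Re q$ and $\Im q$ each have more zeros than their degrees allow.
\end{proof}

\begin{theorem}\label{thm:upper}
For $K\ge1$ and $0<\beta<1$ there is a constant $C=C(K,\beta)$ such that the following holds. Assume (B1), (B2) and $\sigma>0$, and let the channel contain a $(K,\delta,S)$-cluster. Suppose that $\eta\le1/C$ and $C\kappa\,\delta\eta\le\Delta\le1/8$. Then with probability at least $1-\beta$:
\begin{itemize}
\item[(a)] for each $l\le K$, some retained root satisfies $|\widehat\tau(z)-\tau_l|\le C\delta\eta$;
\item[(b)] $|h(\tau)G(u(\tau))|\ge\sqrt N\delta^m/(C\sigma_b)$ whenever $\delta/4\le\min_{l\le K}|\tau-\tau_l|\le2K\delta$.
\end{itemize}
\end{theorem}

If also $\Delta\le\delta/4$, the $K$ intervals in (a) are disjoint. With Theorem~\ref{thm:test}(b), part (b) certifies that the total SNR of all paths in the stated region is at most $C^2\kappa^2\delta^{-2m}$.

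\begin{proof}
Constants depend only on $K$ and $\beta$. Substitute $u=u_1+\delta t$. The real spans of the entries of $\vect v$ and of $\vect e$ are invariant under this substitution, and $G$ does not depend on the choice of their bases. We may thus form $\vect H$ in the variable $t$. We also divide the data and the gains by $A$. This multiplies $G$ by $A$ and leaves $\rho$ unchanged.

For $|\tau|\le3/4$ we have $\chi\le u'\le2\chi$, $|u|\le3/2$ and $|b|\ge1/2$. The parameters $(t_l,|g_l|)_{l\le K}$ therefore lie in a compact set, depending only on $K$, on which the $t_l$ are distinct and the $g_l$ are nonzero. The squared coefficients of $b$ sum to at most $1/M$. By \eqref{eq:gate}, the background part of each original moment $x_k$ has mean square at most $C\sigma_b^2/N$. Markov's inequality shows that, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:pert}
\langle t^k\rangle=\sum_{l\le K}g_lt_l^k+O(\eta),\qquad 0\le k\le m .
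\end{equation}

Put $p(t)=\prod_{l\le K}(t-t_l)$ and $\vect H_0=\sum_{l\le K}\Re(g_l\vect e(t_l))\vect v(t_l)^T$. By Proposition~\ref{prop:generic}, $\vect H_0$ has rank $K$ almost surely. Its adjugate is then a nonzero multiple of the product of its right and left null vectors. Hence
\[
\vect v(t)^T\operatorname{adj}(\vect H_0)\,\vect e(t)=p(t)q(t),
\]
where $q\in\mathcal{E}_{K+1}$ is nonzero and $\Re(g_lq(t_l))=0$ for all $l\le K$. Almost surely $q$ has no real zero $t_0$. Otherwise $q/(t-t_0)\in\mathcal{E}_{K-1}$ would satisfy at least $K-1$ of these equations, contrary to Proposition~\ref{prop:generic}.

Let $Z$ be the minimum of $|q|$ over a fixed compact interval that contains all values of $t$ occurring in (a) and (b). It is continuous in the parameters and the phases, with $Z=0$ where the rank drops. So $\PP(Z\le c)$ is upper semicontinuous in the parameters and decreases to zero as $c\downarrow0$. By Dini's theorem, a single $c>0$ gives $\PP(Z\le c)\le\beta/2$ on the whole compact set.

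Suppose that $Z>c$ and \eqref{eq:pert} holds. Since $\sigma>0$, the moments have a joint density, and $\det\vect H\ne0$ almost surely. Here we use that the determinant is a nonzero polynomial in their real and imaginary parts, by Proposition~\ref{prop:generic} with $k=K+1$. Moreover,
\[
\det\vect H=O(\eta),\qquad \widetilde G:=(\det\vect H)\,G=pq+O(\eta)
\]
coefficientwise. Each $t_l$ is a zero of $pq$ at which the derivative is bounded away from zero. By Rouch\'e's theorem, $\widetilde G$ has a root $\tilde z=t_l+O(\eta)$. Polynomial division gives
\[
\Big\langle\frac{\widetilde G(t)}{t-\tilde z}\Big\rangle=g_l\,p'(t_l)\,q(t_l)+O(\eta),
\]
which is bounded away from zero. In the variable $u$ this means $\rho(z)\ge c/(\delta\eta)$, so \eqref{eq:prune} holds and (a) follows. In the region of (b) we have $|\widetilde G|\ge c$. The original polynomial thus satisfies $|hG|\ge c/(A\eta)$, which is (b).
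\end{proof}

The same scaling applies to Theorem~\ref{thm:pencil}, where the noise-free $P$ is a multiple of $p$. Its radii for the cluster are $O(S^{-1/2}\delta^{2-2K})$ once $S\delta^{4K-2}$ is large. For $K\le2$ this agrees with $\delta\eta$.

\subsection{Limits for any procedure}
\begin{theorem}\label{thm:lower}
For each $K\ge1$ there is a constant $c=c(K)>0$ such that the following holds in white noise of known variance, for all $N\ge m+2$, $S>0$ and $0<\delta\le1/(8K)$.
\begin{itemize}
\item[(a)] Let a procedure map $(y_n)$ to a finite set of intervals. Suppose that, for every channel with at most $K+1$ paths satisfying (B1), it reports an interval containing no path with probability at most $1/4$. Then there is a channel consisting of a $(K,\delta,S)$-cluster for which it reports an interval of length at most $c\,\delta\min(1,\eta)$ containing $\tau_1$ with probability at most $1/2$.
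\item[(b)] There is a prior on $(K,\delta,S)$-clusters for which adding one path changes the law of $(y_n)$ by at most $1/20$ in total variation. The added path has an independent uniform phase, an SNR of at least $c\min(S,\delta^{-2m})$, and a distance from the cluster between $\delta/2$ and $3\delta/2$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $\tau_l=\delta t_l$ and $w_l=Ag_l$. Draw $t_l$ uniformly from $[2l-2,2l-1]$. Let $g_l=g_l'+g_l''$, where $g'_l$ is uniform on $4/3\le|g'|\le5/3$ and $g_l''$ is uniform on $|g''|\le1/3$. All draws are independent. This is a prior on clusters, with parameter $\vartheta=(t_l,g_l)_{l\le K}\in\mathbb{R}^{3K}$.

We perturb it with a small $\lambda>0$. For (a), replace the first path by the gains $g_1'$ at $t_1+\lambda$ and $g_1''$ at $t_1-\lambda$, and put $a=g_1'-g_1''$. For (b), add the gain $\lambda a$ at $t=-1/2$, with $a$ independent and uniform on $1\le|a|\le2$. In both cases $(\vartheta,a)$ has a density with bounded support. The perturbed model is a mixture of channels with $K+1$ paths satisfying (B1). Let $\mu_k(\vartheta,a,\lambda)$ be the sum of $gt^k$ over its paths. This function is smooth, and its $\lambda$-derivative at $0$ is linear in $a$.

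\emph{Step 1: matching $m$ moments.} The map $\mathcal{M}(\vartheta)=(\sum_lg_lt_l^k)_{0\le k<m}$ into $\mathbb{C}^m=\mathbb{R}^{2m}$ has a surjective derivative almost surely. Indeed, a real functional that annihilates the range corresponds to a complex polynomial $f$ of degree below $m$ with $f(t_l)=0$ and $\Re(g_lf'(t_l))=0$ for all $l$. Then $f=q\prod_l(t-t_l)$ with $q\in\mathcal{E}_{2\lfloor K/2\rfloor}$ and $\Re(g_lq(t_l))=0$. Proposition~\ref{prop:generic} gives $f=0$.

Choose a compact set $\mathcal{B}$ of pairs $(\vartheta,a)$, of probability at least $0.99$, on which the derivative is surjective. Seek $\widehat\vartheta=\vartheta+\mathcal{M}'(\vartheta)^T\vect r$ with $\mathcal{M}(\widehat\vartheta)=(\mu_k)_{k<m}$. For small $\lambda$, the implicit function theorem gives a smooth solution near $\mathcal{B}$, with $\widehat\vartheta=\vartheta$ at $\lambda=0$. The map $(\vartheta,a)\mapsto(\widehat\vartheta,a)$ tends to the identity in $C^1$. Redefine $\widehat\vartheta=\vartheta$ outside $\mathcal{B}$. By a change of variables, and approximation of the density in $L^1$ by continuous functions, the law of $\widehat\vartheta$ tends to the prior in total variation as $\lambda\to0$. This construction depends only on $K$.

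\emph{Step 2: the remaining moments.} On $\mathcal{B}$, the $k$th moment of $\widehat\vartheta$ equals $\mu_k$ for $k<m$ and differs from it by at most $\lambda C^{k+1}$ for $k\ge m$. Expand $\e^{\jj2\pi n\delta t/N}$ in powers of $t$. The two noise-free signals then differ by at most $CA\lambda\delta^m$ in each sample, hence by at most $C\sigma\lambda/\eta$ in norm. The corresponding Gaussian laws are within $C\lambda/\eta$ in total variation. Take $\lambda=c_1\min(1,\eta)$ with $c_1$ small. The law of $(\widehat\vartheta,\vect y)$ in the perturbed model is then within $1/20$ of the law of $(\vartheta,\vect y)$ in the unperturbed one. This proves (b), since the added path has an SNR of at least $\lambda^2S$.

\emph{Step 3: the fitted delay is an artifact.} In case (a) we have $\widehat t_1=t_1+\lambda\Lambda_\vartheta(a)+O(\lambda^2)$ on $\mathcal{B}$, where $\Lambda_\vartheta$ is real-linear. Since $(\vartheta,a)$ has a density, $\Lambda_\vartheta(a)\ne\pm1$ almost surely. For sufficiently small $c_2$ and $c_1$, the point $\widehat t_1$ is therefore farther than $c_2\lambda$ from all $K+1$ paths with probability at least $0.95$.

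Suppose that (a) fails with $c=c_1c_2$. By Step 2, in the perturbed model the procedure reports an interval of length at most $c_2\lambda\delta$ containing $\delta\widehat t_1$ with probability at least $0.45$. With probability at least $0.4$ such an interval is reported and contains no path. This contradicts the assumed bound of $1/4$.
\end{proof}

For fixed $K$ and $\epsilon\le1/4$, and $S\delta^{2m}$ sufficiently large, Theorems~\ref{thm:test}--\ref{thm:lower} thus determine two quantities up to constants. The shortest certifiable interval has length $S^{-1/2}\delta^{1-m}$, and the weakest additional path that can be excluded near the cluster has SNR $\delta^{-2m}$.

\section{Conclusion}
Independent uniform phases are enough to tell super-resolved paths from artifacts in a single measurement. Within a fixed delay gate, false intervals and missed power can be controlled with no bound on the model order and no knowledge of the other weights or of the noise level. For clusters with comparable powers and spacings, the certified intervals have the smallest possible order of length.

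The results concern one dispersion parameter and equispaced samples. They provide a new test that can be applied to the output of IARD, and do not calibrate its original statistic. The constant in \eqref{eq:count} is within a factor $\pi^2/4$ of the best possible. The constant $C_0$ that our proof gives is large, so Theorem~\ref{thm:test} establishes the optimal rates rather than a practical threshold.

\end{document}
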